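# Complete Type Structures and Invariant Equilibria of Generic Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete type structure contains every belief about its own types, yet it may omit many hierarchies of beliefs. We show that the omission does not matter for the existence of invariant Bayesian equilibria in generic finite games. Fix a simultaneous-move game with finitely many players, actions and payoff states (at least two states), and with payoffs outside a closed null set. Call an interim equilibrium *invariant* if its strategies are Borel functions of the hierarchies of (conditional) beliefs. If the game has an invariant equilibrium, possibly mixed, on a single complete type structure, then it has a pure invariant equilibrium on every type structure. No compactness, continuity or common prior is assumed. This happens if and only if the game has a curb set without negative feedback, a finite condition on payoffs. The obstruction is specific to exact equilibria: there are continuum many complete structures, no two of which share a hierarchy, on each of which every finite game has invariant $\varepsilon$-equilibria for all $\varepsilon>0$.

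**Keywords:** Type Structures, Hierarchies of Conditional Beliefs, Completeness, Terminality, Bayesian Equilibrium, Borel Determinacy.

## 1 Introduction

A type structure is *complete* if every belief that a player could hold about the state and the co-players' types is held by one of her types. Complete structures are commonly used in place of the canonical structure, which consists of all hierarchies of beliefs. Friedenberg (2010) and, for conditional beliefs, De Vito (2023) justify this practice under topological hypotheses. A complete Souslin structure generates all finite-order beliefs, and a complete, compact and continuous structure is *terminal*, that is, it generates all hierarchies. Completeness alone does not give terminality (Friedenberg and Keisler 2021). In fact, two complete structures need not have any hierarchy in common (Proposition 2 below).

One reason for wanting all hierarchies is to reach conclusions about games that hold whatever the type structure. An equilibrium on the canonical structure is such a conclusion, because it induces an equilibrium on every other structure. Our question is whether an equilibrium on a merely complete structure is enough.

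Consider a finite simultaneous-move game with finitely many payoff states and generic payoffs. Call an equilibrium *invariant* if each type's mixed action is a Borel function of her hierarchy. Our main result (Theorem 1) says the following.

(a) If the game has an invariant equilibrium on *one* complete type structure, then it has a *pure* invariant equilibrium on *every* type structure.

(b) This is the case if and only if some set of action profiles that is closed under best replies has no *negative feedback*: no switch between two best replies sets off a chain of reactions that favors the opposite switch.

So, for these games, all complete structures agree with the canonical one on whether an invariant equilibrium exists, and the answer can be read off the payoffs. The answer is negative on an open set of games with two players, two actions and two states. This set includes games with arbitrarily weak strategic interaction. Theorem 1 also shows that a generic game has an equilibrium on the canonical structure if and only if it has a pure equilibrium on every finite structure.

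**Related literature.** Simon (2003) and Hellman (2014) construct particular games and type structures with no measurable equilibrium. Friedenberg and Meier (2017) study the consequences of such examples for the canonical structure. Most existence theorems restrict the players' information (Milgrom and Weber 1985, Hellman and Levy 2017, Jacobovic et al. 2026). Van Zandt (2010) restricts payoffs instead, and proves that supermodular games have equilibria on all type structures. For generic finite games, Theorem 1 replaces this sufficient condition with one that is necessary and sufficient. Yildiz (2015) studies invariant selections on finite structures. Negative cycles are a familiar obstacle to fixed points in finite models; see Richard (2010) for automata networks and Neary (2026) for network games.

The known non-existence arguments use specific infinite hierarchies, which a complete structure may omit. Our proof of necessity uses only the fact that a complete structure contains every countably supported belief about its types. With negative feedback, such beliefs force the set of hierarchies that choose a given action to be more complex than every Borel set. The tool is the Wadge game. For sufficiency there is no lattice of actions to work with, and we reach an equilibrium through a finite sequence of payoff perturbations.

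## 2 Preliminaries

Type sets and other underlying spaces are metrizable and carry their Borel $\sigma$-algebras. The set $\Delta(X)$ of probability measures on $X$ has the topology of weak convergence. We write $\delta_x$ for a Dirac measure, $\mathbf 1_C$ for an indicator function, and $\mathcal L_f(m)$ for the image of a measure $m$ under a map $f$.

Let $Z:=\{0,1\}^{\mathbb N}$. For $1\le\xi<\omega_1$, the additive, multiplicative and ambiguous Borel classes are denoted by $\mathbf\Sigma^0_\xi$, $\mathbf\Pi^0_\xi$ and $\mathbf\Delta^0_\xi$. They are closed under continuous preimages. We use two classical facts (Kechris 1995, Theorems 22.4 and 22.16).

**(B1)** No class $\mathbf\Sigma^0_\xi$ contains all Borel subsets of $Z$.

**(B2)** Any two disjoint $\mathbf\Pi^0_\xi$ subsets of $Z$ can be separated by a $\mathbf\Delta^0_\xi$ set. There are two disjoint $\mathbf\Sigma^0_\xi$ subsets of $Z$ that cannot.

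We also need a known form of Wadge's lemma (cf. Louveau and Saint-Raymond 1987).

**Lemma 1.** *Let $Y_0,Y_1\subseteq Z$ be disjoint Borel sets such that no $\mathbf\Pi^0_\xi$ set contains $Y_1$ and misses $Y_0$. For every $\mathbf\Sigma^0_\xi$ set $C\subseteq Z$ there is a continuous $\psi:Z\to Z$ with $\psi(C)\subseteq Y_1$ and $\psi(Z\setminus C)\subseteq Y_0$.*

*Proof.* Two players alternately choose the digits of $z$ and of $y$. The second wins if $(z,y)\in(C\times Y_1)\cup((Z\setminus C)\times Y_0)$. Borel games are determined by Martin's theorem (Kechris 1995, Theorem 20.5). A winning strategy for the first player gives a continuous map $\chi:y\mapsto z$ such that the $\mathbf\Pi^0_\xi$ set $\chi^{-1}(Z\setminus C)$ contains $Y_1$ and misses $Y_0$. So the second player has a winning strategy, and it defines $\psi$. ∎

## 3 Type structures and hierarchies of conditional beliefs

We fix a finite set of players $I$ and a finite set of states $S$, each with at least two elements. Each player $i$ has a family $\mathcal B_i$ of non-empty subsets of $S$, her **conditioning events**, with $S\in\mathcal B_i$. Ordinary beliefs correspond to $\mathcal B_i=\{S\}$.

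A **conditional probability system** (CPS) on $S\times Y$ is an array $(\mu(\cdot|B))_{B\in\mathcal B_i}$ in $\Delta(S\times Y)$ such that $\mu(B\times Y|B)=1$ and
$$\mu(E|C)=\mu(E|B)\,\mu(B\times Y|C)$$
whenever $B\subseteq C$ are in $\mathcal B_i$ and $E\subseteq B\times Y$ is Borel. The set of CPSs is $\Delta^{\mathcal B_i}(S\times Y)$.

Call $m\in\Delta(S\times Y)$ **positive** if its marginal on $S$ has full support. Conditioning a positive $m$ on each $B\times Y$ gives a CPS $\widehat m$. The map $m\mapsto\widehat m$ is continuous, and it commutes with taking images under maps of the form $(\mathrm{Id}_S,f)$.

**Definition 1.** A **type structure** $\mathcal T$ specifies, for each $i$, a non-empty metrizable space $T_i$ and a Borel map $\beta_i:T_i\to\Delta^{\mathcal B_i}(S\times T_{-i})$. It is **complete** if every $\beta_i$ is onto. It is **finite** (resp. **Souslin**) if every $T_i$ is finite (resp. a continuous image of a Polish space).

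We refer to $\beta_i(t_i)(\cdot|S)$ as the **initial belief** of $t_i$.

The **canonical structure** $\mathcal T^{\mathrm c}$ has as its type sets the spaces $H_i$ of collectively coherent hierarchies of CPSs. We use the following standard properties (Battigalli and Siniscalchi 1999; De Vito 2023, Section 4.2).

**(H1)** $H_i$ is the projective limit of the compact metrizable spaces $H_i^n$ of hierarchies of length $n$. The belief map $\beta_i^{\mathrm c}:H_i\to\Delta^{\mathcal B_i}(S\times H_{-i})$ is a homeomorphism. The belief of order $n+1$ in $y\in H_i$ is the marginal of $\beta_i^{\mathrm c}(y)$ on $S\times H_{-i}^n$ (on $S$, if $n=0$).

**(H2)** Every structure has Borel **hierarchy maps** $h_i:T_i\to H_i$, and
$$\beta_i^{\mathrm c}(h_i(t_i))(\cdot|B)=\mathcal L_{(\mathrm{Id}_S,h_{-i})}\big(\beta_i(t_i)(\cdot|B)\big)\quad\text{for all }B\in\mathcal B_i .$$
The hierarchy maps of $\mathcal T^{\mathrm c}$ are the identities.

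The displayed equality holds because both sides have the same marginal on every $S\times H_{-i}^n$. A structure is **non-redundant** if its hierarchy maps are injective. For positive $m\in\Delta(S\times H_{-i})$, let
$$\gamma_i(m):=(\beta_i^{\mathrm c})^{-1}(\widehat m)$$
be the hierarchy with initial belief $m$. The map $\gamma_i$ is continuous.

## 4 Games and equilibria

### 4.1 Equilibria

A **game** $G$ specifies, for each $i$, a finite non-empty action set $A_i$ and a payoff function $u_i:A_i\times(S\times A_{-i})\to\mathbb R$. A **conjecture** of $i$ is a measure $\nu\in\Delta(S\times A_{-i})$. We extend $u_i$ linearly to (signed) measures on $S\times A_{-i}$, and write $r_i(\nu)\subseteq A_i$ for the set of best replies to $\nu$.

A **strategy** on $\mathcal T$ is a Borel map $\sigma_i:T_i\to\Delta(A_i)$. It is **pure** if its values are Dirac measures. A strategy profile $\sigma$ and a belief $m\in\Delta(S\times T_{-i})$ induce the conjecture
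$$\nu^\sigma(m)(s,a_{-i}):=\int_{\{s\}\times T_{-i}}\prod_{j\ne i}\sigma_j(t_j)(a_j)\,dm .$$

**Definition 2.** A strategy profile $\sigma$ is an **equilibrium** of $G$ on $\mathcal T$ if, for every $i$ and every $t_i\in T_i$,
$$\operatorname{supp}\sigma_i(t_i)\subseteq r_i\big(\nu^\sigma(\beta_i(t_i)(\cdot|S))\big).$$
It is an **$\varepsilon$-equilibrium** if no type can gain more than $\varepsilon$ against this conjecture. It is **invariant** if $\sigma_i=\tau_i\circ h_i$ for Borel maps $\tau_i:H_i\to\Delta(A_i)$.

Thus each player moves once and optimizes given her initial belief. Her choice may depend on her entire hierarchy of conditional beliefs.

**Remark 1.** By (H2), if $\tau$ is an equilibrium on $\mathcal T^{\mathrm c}$, then $(\tau_i\circ h_i)_{i\in I}$ is an invariant equilibrium on any given structure.

**Remark 2.** On a Souslin structure, $\sigma$ is invariant as soon as types with the same hierarchy choose the same mixed action. Indeed, the induced map on the analytic set $h_i(T_i)$ pulls Borel sets back to analytic sets. So it is Borel by Lusin's separation theorem, and it extends to a Borel map on $H_i$ (Kechris 1995, Theorems 14.7 and 12.2).

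### 4.2 Nondegenerate games

**Definition 3.** A game is **nondegenerate** if the following conditions hold.

**(N1)** For every $i$ and every conjecture $\nu$, the vectors $(u_i(a,\omega))_{\omega\in\operatorname{supp}\nu}$, for $a\in r_i(\nu)$, are affinely independent.

**(N2)** Let $x\in\prod_i\Delta(A_i)$. If, for every $i$ and every $s$, all actions in $\operatorname{supp}x_i$ earn the same payoff against $(s,x_{-i})$, then $x$ is pure.

Condition (N1) is the analogue of the usual nondegeneracy condition for bimatrix games. Condition (N2) excludes randomizations that leave all players indifferent in all states at once. The next lemma is proved in Appendix A.

**Lemma 2.** *(i) Given the action sets, the degenerate games lie in a closed, Lebesgue-null set of payoff arrays.*

*(ii) Assume (N1). If $\operatorname{supp}\nu\subseteq\Omega\subseteq S\times A_{-i}$ and $\emptyset\ne C\subseteq r_i(\nu)$, then some conjecture with support $\Omega$ has exactly $C$ as its set of best replies.*

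### 4.3 Negative feedback

Adapting Basu and Weibull (1991), we call a non-empty set $D=\prod_iD_i\subseteq\prod_iA_i$ a **curb set** if $r_i(\nu)\subseteq D_i$ for every $i$ and every $\nu\in\Delta(S\times D_{-i})$.

Fix a curb set $D$. A **switch** of player $i$ is an ordered pair $e=(a,b)$ of distinct actions that are best replies to one and the same conjecture in $\Delta(S\times D_{-i})$. Its **reversal** is $\bar e:=(b,a)$. For $v\in\mathbb R^{A_i}$, put $\partial_ev:=v(b)-v(a)$.

Let $f=(c,d)$ be a switch of a player $j\ne i$. An **$f$-shift** for $i$ is a vector
$$u_i(\cdot,\omega^1)-u_i(\cdot,\omega^0)\in\mathbb R^{A_i},$$
where $\omega^0,\omega^1\in S\times D_{-i}$ differ only in that $j$ plays $c$ in $\omega^0$ and $d$ in $\omega^1$. We write $f\to e$ if $\partial_ev>0$ for some $f$-shift $v$. In words, $f$ makes $e$ more attractive in some contingency. This defines a directed graph without loops on the switches of all players. Note that $f\to e$ if and only if $\bar f\to\bar e$.

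**Definition 4.** A curb set has **negative feedback** if its graph contains a directed path from some switch to its reversal.

The property can be checked by solving finitely many systems of linear inequalities and searching a finite graph.

**Example 1.** Let $S=A_1=A_2=\{-1,1\}$ and $0<\kappa<1$, with payoffs
$$u_1=a_1(s+\kappa a_2),\qquad u_2=a_2(s-\kappa a_1).$$
In state $s$, action $s$ is strictly dominant. So the game is nondegenerate, and its only curb set is $A_1\times A_2$. Let $e_i$ be player $i$'s switch $(-1,1)$. Then $e_2\to e_1\to\bar e_2$, so there is negative feedback. These properties survive small changes in all payoffs.

**Example 2.** Let $S=\{0,1\}$, $A_1=A_2=\{L,M,R\}$ and $0<\kappa<1/2$. Let $\chi$ be the indicator that the co-player chooses $M$. The payoffs from $L$, $M$ and $R$ are
$$3(1-s)+\kappa s\chi,\qquad 2+2\kappa\chi,\qquad 3s+\kappa(1-s)\chi .$$
The only curb set is $A_1\times A_2$, and $L$ and $R$ are never both best replies. Switches toward $M$ point only to switches toward $M$, so there is no negative feedback. However, the effect of $\chi$ on the gain from $L$ to $R$ changes sign with $s$. Hence no ordering of the actions makes the game supermodular in both states.

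## 5 Main result

**Theorem 1.** *For a nondegenerate game $G$, the following statements are equivalent.*

*(i) $G$ has an invariant equilibrium on some complete type structure.*

*(ii) $G$ has a pure invariant equilibrium on every type structure.*

*(iii) $G$ has a curb set without negative feedback.*

*(iv) $G$ has a pure equilibrium on every finite type structure.*

*(v) $G$ has an equilibrium on $\mathcal T^{\mathrm c}$ when universally measurable strategies are allowed.*

By Remark 2, invariance is automatic on non-redundant Souslin structures.

**Corollary 1.** *Let $\mathcal T$ be complete, Souslin and non-redundant. A nondegenerate game has an equilibrium on $\mathcal T$ if and only if it has one on $\mathcal T^{\mathrm c}$.*

Since $\mathcal T^{\mathrm c}$ is complete, statement (ii) implies (i), (iv) and (v). Section 5.1 proves (i)$\Rightarrow$(iii), and Section 5.2 proves (iii)$\Rightarrow$(ii). Appendix B shows that each of (iv) and (v) implies (iii).

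### 5.1 From complete structures to curb sets

In this subsection $G$ is nondegenerate. Consider non-empty sets $K_i\subseteq H_i$ and functions $\tau_i:K_i\to\Delta(A_i)$. We call $(K,\tau)$ a **solution** if, for every $i$,
$$\gamma_i(m)\in K_i\quad\text{and}\quad\operatorname{supp}\tau_i(\gamma_i(m))\subseteq r_i(\nu^\tau(m))\tag{5.1}$$
whenever $m$ is positive and concentrated on a finite subset of $S\times K_{-i}$. The solution is **strong** if this also holds for countable subsets.

Completeness enters the proof only through the next lemma.

**Lemma 3.** *Let $\sigma=(\tau_i\circ h_i)_{i\in I}$ be an invariant equilibrium on a complete structure, and put $K_i:=h_i(T_i)$. Then $(K,\tau)$ is a strong solution.*

*Proof.* Given $m$, choose a preimage in $S\times T_{-i}$ for each of its atoms. This gives a positive measure $m'$ with image $m$. By completeness, $\widehat{m'}=\beta_i(t_i)$ for some $t_i$. By (H2), $h_i(t_i)=\gamma_i(m)$. Since $\nu^\sigma(m')=\nu^\tau(m)$, the equilibrium condition at $t_i$ gives (5.1). ∎

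**Lemma 4.** *If $(K,\tau)$ is a solution, then the sets $D_i:=\{a\in A_i:\delta_a\in\tau_i(K_i)\}$ form a curb set.*

*Proof.* Call two actions of $i$ equivalent if they earn the same payoff against $(s,(\tau_j(y_j))_{j\neq i})$ for all $(s,y_{-i})\in S\times K_{-i}$. Choose a finite subset of $S\times K_{-i}$ in which every state occurs and which contains a witness for each inequivalent pair. Among the measures on this set, those under which a given inequivalent pair ties form a nowhere dense subset. Hence some measure $m$ with full support on the set ties no inequivalent pair. By (5.1), the mixed action $x_i:=\tau_i(\gamma_i(m))$ belongs to $\tau_i(K_i)$ and is supported on one equivalence class. Do this for every $i$. By (N2), the profile $x$ is pure, so every $D_i$ is non-empty.

For each $j$ and $a\in D_j$, fix $\alpha_j(a)\in K_j$ with $\tau_j(\alpha_j(a))=\delta_a$. For $\omega=(s,a_{-i})\in S\times D_{-i}$, write
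$$\alpha(\omega):=(s,(\alpha_j(a_j))_{j\ne i}).$$
Let $a$ be a best reply to a conjecture on $S\times D_{-i}$. By Lemma 2(ii), it is the unique best reply to some $\nu$ with support $S\times D_{-i}$. Applying (5.1) to $\mathcal L_\alpha(\nu)$ gives $a\in D_i$. ∎

We keep this curb set and the map $\alpha$. Let $e=(a,b)$ be a switch of $i$. We say that $y\in H_i$ has **$e$-value** $p\in[0,1]$ if $y\in K_i$ and $\tau_i(y)=(1-p)\delta_a+p\delta_b$. The next lemma turns each arrow of the graph into a threshold test.

**Lemma 5.** *Let $(K,\tau)$ be a solution, and let $f\to e$, where $f$ is a switch of $j$ and $e$ is a switch of $i$. For each $\theta\in(0,1)$ there is a continuous map $\Gamma_\theta:\Delta(H_j)\to H_i$ with the following properties. Let $\zeta$ be concentrated on a finite subset of $K_j$, or on a countable one if the solution is strong.*

*(i) $\Gamma_\theta(\zeta)$ has an $e$-value.*

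*(ii) If all atoms of $\zeta$ have $f$-values, with $\zeta$-average $p$, then this $e$-value is $1$ if $p>\theta$, and $0$ if $p<\theta$.*

*Proof.* Write $e=(a,b)$. By Lemma 2(ii), there is $\nu$ with support $S\times D_{-i}$ and $r_i(\nu)=\{a,b\}$. Let $\omega^0,\omega^1$ define an $f$-shift $v$ with $\partial_ev>0$. Choose $\epsilon>0$ smaller than every atom of $\nu$. Take it so small that every conjecture on $S\times A_{-i}$ obtained from $\nu$ by relocating mass at most $\epsilon$ has its best replies in $\{a,b\}$.

For $y\in H_j$, let $\iota(y)$ be the point $\alpha(\omega^0)$ with its $j$-coordinate replaced by $y$. Define
$$\nu_\theta:=\nu-\epsilon\big[(1-\theta)\delta_{\omega^0}+\theta\delta_{\omega^1}\big],\qquad\Gamma_\theta(\zeta):=\gamma_i\big(\mathcal L_\alpha(\nu_\theta)+\epsilon\,\mathcal L_\iota(\zeta)\big).\tag{5.2}$$
The argument of $\gamma_i$ is a positive probability measure that depends continuously on $\zeta$. Part (i) follows from (5.1) and the choice of $\epsilon$. In case (ii), the induced conjecture is
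$$\nu+\epsilon(p-\theta)(\delta_{\omega^1}-\delta_{\omega^0}).$$
Against it, the gain from $a$ to $b$ is $\epsilon(p-\theta)\partial_ev$. ∎

**Proof of (i)$\Rightarrow$(iii).** Take the strong solution of Lemma 3, and recall that each $\tau_i$ is Borel on $H_i$. Suppose that the curb set of Lemma 4 has negative feedback.

*Step 1: continuous families of hierarchies.* For a switch $e$ of $i$, let $\mathcal P(e)$ be the set of functions $p:Z\to[0,1]$ with the following property: for some continuous $\varphi:Z\to H_i$, each $\varphi(z)$ has $e$-value $p(z)$. These functions are Borel. Moreover:

**(P1)** $\mathcal P(e)$ contains the indicators of clopen sets, and is closed under precomposition with continuous maps $Z\to Z$. Also, $p\in\mathcal P(e)$ if and only if $1-p\in\mathcal P(\bar e)$.

**(P2)** Let $f\to e$ and $\theta\in(0,1)$, and let $p=\sum_nw_np_n$ be a countable convex combination of members of $\mathcal P(f)$. Then some $q\in\mathcal P(e)$ equals $1$ on $\{p>\theta\}$ and $0$ on $\{p<\theta\}$.

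For the first claim in (P1), use maps with the two values $\alpha_i(a)$ and $\alpha_i(b)$, where $e=(a,b)$. The other claims are immediate. For (P2), let $\varphi_n$ represent $p_n$. The map $z\mapsto\sum_nw_n\delta_{\varphi_n(z)}$ is continuous, and its composition with $\Gamma_\theta$ represents a suitable $q$.

Put $\mathcal C(e):=\{C\subseteq Z:\mathbf 1_C\in\mathcal P(e)\}$. By (P2), $f\to e$ implies $\mathcal C(f)\subseteq\mathcal C(e)$. There is a path from some $e_0$ to $\bar e_0$. Reversing each switch on it gives a path from $\bar e_0$ to $e_0$. All switches on the resulting closed walk therefore have the same family $\mathcal C$. By (P1), this family contains the clopen sets and is closed under complements. Let $e_0\to e_1\to e_2$ be the first two arrows of the walk.

*Step 2: $\mathcal C$ contains every Borel subset of $Z$.* We show by induction on $\xi\geq1$ that $\mathcal C$ contains all $\mathbf\Sigma^0_\xi$ sets. Suppose that this holds below $\xi$. Then every $\mathbf\Sigma^0_\xi$ set is a countable union of members of $\mathcal C$. For $\xi=1$, this is because open sets are countable unions of clopen sets.

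By (B2), there are disjoint $\mathbf\Sigma^0_\xi$ sets $X$ and $Y$ that no $\mathbf\Delta^0_\xi$ set separates. Write $X=\bigcup_{n\ge1}X_n$ and $Y=\bigcup_{n\ge1}Y_n$ with $X_n,Y_n\in\mathcal C$, and put
$$p:=\sum_{n\ge1}2^{-n-1}\big(\mathbf 1_{X_n}+\mathbf 1_{Z\setminus Y_n}\big).$$
This is a convex combination of members of $\mathcal P(e_0)$, with $p>1/2$ on $X$ and $p<1/2$ on $Y$. By (P2), some $q\in\mathcal P(e_1)$ equals $1$ on $X$ and $0$ on $Y$. We have no control over $q$ elsewhere, since types may be indifferent there. Nevertheless, at least one of the following holds:

(a) no $\mathbf\Pi^0_\xi$ set contains $\{q=1\}$ and misses $\{q\le1/2\}$;

(b) no $\mathbf\Pi^0_\xi$ set contains $\{q=0\}$ and misses $\{q\ge1/2\}$.

Otherwise $X$ and $Y$ would lie in disjoint $\mathbf\Pi^0_\xi$ sets, and by (B2) a $\mathbf\Delta^0_\xi$ set would separate them.

Let $C$ be any $\mathbf\Sigma^0_\xi$ set. In case (a), Lemma 1 gives a continuous $\psi$ such that $q\circ\psi$ equals $1$ on $C$ and is at most $1/2$ off $C$. By (P1), $q\circ\psi\in\mathcal P(e_1)$. By (P2) with $\theta=3/4$, we get $C\in\mathcal C(e_2)=\mathcal C$. In case (b), the same argument with $\theta=1/4$ gives $Z\setminus C\in\mathcal C$, and so $C\in\mathcal C$. This completes the induction.

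*Step 3: the contradiction.* Let $e_0=(a,b)$ belong to player $i$. The Borel set $\{y\in H_i:\tau_i(y)=\delta_b\}$ is $\mathbf\Sigma^0_\xi$ for some $\xi<\omega_1$. Every member of $\mathcal C$ is a continuous preimage of this set, so it is $\mathbf\Sigma^0_\xi$ too. By Step 2, this contradicts (B1). ∎

### 5.2 From curb sets to equilibria

The implication (iii)$\Rightarrow$(ii) holds for degenerate games as well.

**Proposition 1.** *A game with a curb set without negative feedback has a pure invariant equilibrium on every type structure.*

The proof alternates increasing and decreasing iterations, in the spirit of the use of fences in order-theoretic fixed point theory (cf. Baclawski and Björner 1979).

Let $D$ be the curb set. By Remark 1, we may work on $\mathcal T^{\mathrm c}$. In this subsection, a **profile** is a tuple of Borel maps $\sigma_i:H_i\to D_i$. Let $U^\sigma$ assign to each type of each player $i$ her vector of expected payoffs against $\sigma$. This vector is a Borel function of the type, and it lies in the polytope
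$$V_i:=\{u_i(\cdot,\nu):\nu\in\Delta(S\times D_{-i})\}\subseteq\mathbb R^{A_i}.$$
Statements about profiles and payoff vectors are understood to hold at every type of every player. Whenever we select an action, we take the first suitable one in a fixed enumeration. This keeps all profiles Borel.

Let $W_i$ be the closed $\eta$-neighborhood of $V_i$. It is convex. We choose $\eta>0$ so small that the set of maximizers of any vector in $W_i$ is contained in the set of maximizers of some vector in $V_i$. This is possible because $V_i$ is compact and $A_i$ is finite. In particular, the maximizers of a vector in $W_i$ lie in $D_i$, and any two of them form a switch.

A **chain** is a finite sequence of actions in which consecutive terms form switches. A single action counts as a chain.

**Lemma 6.** *Let $v,w\in W_i$. From any maximizer of $v$ there is a chain to a maximizer of $w$, all of whose switches $e$ satisfy $\partial_e(w-v)>0$.*

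*Proof.* Follow the segment $v+\lambda(w-v)$, $\lambda\in[0,1]$. Let $\lambda^*$ be the last time at which the current action $a$ is optimal. If $\lambda^*<1$, some action $b$ is optimal at a sequence of times decreasing to $\lambda^*$, and hence also at $\lambda^*$. Then $(a,b)$ is a switch and $(w-v)(b)>(w-v)(a)$. Continue from $b$. No action is repeated, so the process ends at $\lambda^*=1$. ∎

For a set $F$ of switches, write $a\preceq_Fb$ if some chain from $a$ to $b$ uses only switches in $F$. We have
$$\sigma\preceq_F\sigma'\ \text{ and }\ \partial_e(U^{\sigma'}-U^\sigma)>0\text{ at some type}\quad\Longrightarrow\quad f\to e\ \text{ for some }f\in F.\tag{5.3}$$
To see this, change the co-players' actions one at a time along chains in $F$. The integrand of $U^{\sigma'}-U^\sigma$ is then, at each point, a finite sum of $f$-shifts with $f\in F$.

Call $F$ **closed** if $f\in F$ and $f\to e$ imply $e\in F$. Call it **symmetric** if it contains the reversals of its members. In the latter case $\preceq_F$ is an equivalence relation, written $\sim_F$.

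**Proof of Proposition 1.** For $F$ closed and symmetric, call a profile $\sigma$ an **$F$-equilibrium** if $U^\sigma$ has a maximizer that is $\sim_F$-equivalent to $\sigma$. An $\emptyset$-equilibrium is a pure equilibrium. If $F$ is the set of all switches, then by Lemma 6 a best reply to any profile is an $F$-equilibrium. So it suffices to pass from an $F$-equilibrium $\sigma^*$, with $F\neq\emptyset$, to an $F'$-equilibrium for some closed and symmetric $F'\subsetneq F$.

*Step 1: choice of $F'$.* In the graph restricted to $F$, choose a strongly connected component $E$ that receives no arrow from $F\setminus E$. The set $\bar E$ of reversals is a component of the same kind. Since there is no negative feedback, $E\cap\bar E=\emptyset$. Put $F':=F\setminus(E\cup\bar E)$. The sets $F'$, $F'\cup E$ and $F'\cup\bar E$ are closed, and $F'$ is symmetric.

Choose a best reply $\sigma^\circ$ to $\sigma^*$ with $\sigma^\circ\sim_F\sigma^*$. If $E$ is a singleton, then every arrow that starts in $F$ ends in $F'$. By (5.3) and Lemma 6, $\sigma^\circ$ is then an $F'$-equilibrium. So assume that $E$ is not a singleton. Each of its members then has a predecessor and a successor in $E$.

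*Step 2: signs.* For a switch $e$, the choice of $E$ gives the following.

- If $e\notin F$, then $\partial_e$ vanishes on $f$-shifts with $f\in F$.
- If $e\in E$, then $\partial_e$ vanishes on $f$-shifts with $f\in F'$, and is non-negative on $f$-shifts with $f\in E$.

For each player, let $\pi$ be the sum of all her $f$-shifts with $f\in E$. Then $\partial_e\pi=0$ for $e\notin F$, and $\partial_e\pi>0$ for $e\in E$.

Next, consider a chain in $F'\cup E$ that returns to its initial action. We claim that it uses no switch $f\in E$. Otherwise, choose $e\in E$ with $f\to e$, and fix the state and the actions of the remaining players that witness this arrow. The corresponding shifts along the chain sum to zero. But $\partial_e$ is non-negative on all of them and positive on one, a contradiction.

It follows that every $\preceq_{F'\cup E}$-increasing sequence of actions eventually stays in one $\sim_{F'}$-class. The same holds with $\bar E$ in place of $E$.

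*Step 3: monotone iteration.* Choose $\rho_0>0$ with $\rho_0\|\pi\|\le\eta$ for every player. For $x=(\lambda,\rho)\in[0,1]\times[0,\rho_0]$, put
$$U_x^\sigma:=(1-\lambda)U^{\sigma^*}+\lambda U^\sigma+\rho\pi .$$
These vectors lie in the sets $W_i$. Say that $\sigma$ **solves** $x$ if $\sigma\sim_F\sigma^*$ and $U_x^\sigma$ has a maximizer that is $\sim_{F'}$-equivalent to $\sigma$.

*Claim. Suppose that $\sigma$ solves $x$, and that $\partial_e(U_{x'}^\sigma-U_x^\sigma)\ge0$ for all $e\in E$. Then some profile solves $x'$. The same holds with $\bar E$ in place of $E$.*

The two cases have the same proof, so we treat the first. Write $\preceq$ for $\preceq_{F'\cup E}$, and put $\sigma^0:=\sigma$. Let $e$ be a switch with $\partial_e(U_{x'}^\sigma-U_x^\sigma)>0$ at some type. By Step 2 it lies in $F$, and by hypothesis it does not lie in $\bar E$. So Lemma 6 gives a profile $\sigma^1\succeq\sigma^0$ that maximizes $U_{x'}^{\sigma^0}$. Since $F'\cup E$ is closed, (5.3) and Lemma 6 give inductively profiles $\sigma^{n+1}\succeq\sigma^n$ that maximize $U_{x'}^{\sigma^n}$.

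At each type, let $\sigma^\infty$ be the first action that occurs infinitely often in this sequence. Then $\sigma^\infty\sim_F\sigma^*$. By Step 2, at each type $\sigma^n\sim_{F'}\sigma^\infty$ for all large $n$. Let $\tilde\sigma^n$ equal $\sigma^\infty$ at the types where $\sigma^n\sim_{F'}\sigma^\infty$, and $\sigma^n$ elsewhere. Then $\tilde\sigma^n\sim_{F'}\sigma^n$, and $\tilde\sigma^n\to\sigma^\infty$ pointwise.

Since $F'$ is closed, (5.3) and Lemma 6 show that $U_{x'}^{\tilde\sigma^n}$ has a maximizer in the $\sim_{F'}$-class of $\sigma^{n+1}$. At a fixed type and for large $n$, this is the class of $\sigma^\infty$. By dominated convergence, $U_{x'}^{\tilde\sigma^n}\to U_{x'}^{\sigma^\infty}$. The class is finite, so the limit has a maximizer in it as well. Thus $\sigma^\infty$ solves $x'$, which proves the claim.

*Step 4: conclusion.* Payoffs are bounded, so there is an integer $N\geq1$ such that
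$$\big|\partial_e(U^\sigma-U^{\sigma^*})\big|\le N\rho_0\,\partial_e\pi\quad\text{for all }\sigma\text{ and all }e\in E.$$
The profile $\sigma^\circ$ solves $(0,0)$. For $0\le k<N$, the claim for $E$ leads from $(k/N,0)$ to $((k+1)/N,\rho_0)$. The claim for $\bar E$ leads from there to $((k+1)/N,0)$. Hence some profile solves $(1,0)$, and this profile is an $F'$-equilibrium. ∎

## 6 Discussion

We comment on the role of the hypotheses in Theorem 1.

**Completeness and exactness.** The next result, proved in Appendix C, shows how far from terminal the structures in Corollary 1 can be.

**Proposition 2.** *For each $p\in\Delta(S)$ with full support there is a complete, non-redundant structure $\mathcal T^p$ whose type sets are Borel subsets of the $H_i$ and whose belief maps are homeomorphisms, such that:*

*(i) if $p\ne p'$, no hierarchy is generated by both $\mathcal T^p$ and $\mathcal T^{p'}$;*

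*(ii) every game has an invariant $\varepsilon$-equilibrium on $\mathcal T^p$ for every $\varepsilon>0$.*

By part (i), Theorem 1 cannot be proved by locating one fixed counterexample inside every complete structure. By part (ii), the transfer from one complete structure to all structures has no counterpart for approximate equilibria in general, since Hellman (2014) gives a finite game and a type structure without them.

**Invariance.** Every game has a pure equilibrium on some complete structure, so invariance cannot be dropped from Theorem 1(i). To see this, we let types carry actions, as in Brandenburger and Dekel (1987). Let $D$ be a minimal curb set, and put $T_i:=D_i\times Z$. For $a\in D_i$, let $Q_a$ be the set of CPSs on $S\times T_{-i}$ whose initial marginal on $S\times D_{-i}$ has $a$ as a best reply.

These sets are compact and metrizable, and they cover $\Delta^{\mathcal B_i}(S\times T_{-i})$. They are also non-empty. Indeed, by minimality $a$ is a best reply to some conjecture on $S\times D_{-i}$, and every measure is the initial belief of a CPS (on null conditioning events, condition a fixed positive measure instead). Let $\beta_i$ map $\{a\}\times Z$ continuously onto $Q_a$. The resulting structure is complete, compact and continuous, and $\sigma_i(a,z):=\delta_a$ is an equilibrium.

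**Nondegeneracy.** Matching pennies with state-independent payoffs violates (N2). It has a constant mixed equilibrium on every structure, but no pure equilibrium when each player has one type. So the equivalences in Theorem 1 do not extend to all games.

**Scope.** We do not characterize existence for degenerate games. Nor do we treat games in which players move again after observing a conditioning event.

## Appendix A: Proof of Lemma 2

(i) Suppose that (N1) fails at $\nu$. Fix $a^0\in r_i(\nu)$, and form the matrix with entries $u_i(a,\omega)-u_i(a^0,\omega)$, for $a\in r_i(\nu)\setminus\{a^0\}$ and $\omega\in\operatorname{supp}\nu$. Its rows are dependent. So are its columns, because $\nu$ lies in its kernel. Hence its maximal minors vanish. Thus the payoffs satisfy one of finitely many non-trivial polynomial equations.

For (N2), fix supports $C_i\subseteq A_i$ with $d:=\sum_i(|C_i|-1)\ge1$. The profiles $x$ with these supports form a set of dimension $d$. For each of them, the indifference conditions are $|S|d$ independent linear equations on payoffs. So the payoff arrays that satisfy these conditions for some such $x$ form a semialgebraic set of codimension at least $(|S|-1)d\ge1$. The closure of this set is null.

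(ii) Let $c$ be the counting measure on $\Omega$. By (N1), there is a signed measure $w$ on $\operatorname{supp}\nu$ such that $u_i(a,c+w)-\mathbf 1_C(a)$ is constant over $a\in r_i(\nu)$. For small $\epsilon>0$, the normalization of $\nu+\epsilon(c+w)$ is the required conjecture. ∎

## Appendix B: The remaining implications of Theorem 1

Let $(K,\tau)$ be a solution whose curb set has a path from $e$ to $\bar e$, where $e$ is a switch of $i$. Each arrow of the path defines maps $y\mapsto\Gamma_\theta(\delta_y)$ by (5.2). Compose these along the path, with threshold $\theta$ at the first arrow and $1/2$ at the others. This gives a continuous map $N_\theta:H_i\to H_i$.

By Lemma 5, $N_\theta(y)$ has an $e$-value for every $y\in K_i$. If $y$ has $e$-value $p$, then
$$N_\theta(y)\text{ has }e\text{-value }0\text{ if }p>\theta,\text{ and }1\text{ if }p<\theta.\tag{B.1}$$

By (H1) and (5.2), if $y$ and $y'$ agree up to order $n\ge0$, then $N_\theta(y)$ and $N_\theta(y')$ agree up to order $n+1$. So, for any sequence of thresholds, the hierarchies $N_{\theta_0}\circ\dots\circ N_{\theta_n}(y)$ stabilize order by order. Their limit belongs to $H_i$ and does not depend on $y$.

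**Proof of (iv)$\Rightarrow$(iii).** Call a tuple of finite non-empty sets $Y_j\subseteq H_j$ *belief-closed* if every type in $Y_j$ assigns probability one to $S\times Y_{-j}$ given each conditioning event. Such tuples exist, since structures with one type per player generate them. They are finite type structures, and they are closed under coordinatewise union. Let $K_j$ be the union of all their $j$-th coordinates.

The equilibrium condition at a type in $K_j$ involves only finitely many coordinates of the compact space $\prod_jA_j^{K_j}$. By (iv), any finite set of these conditions can be met. Hence some pure $\tau$ meets all of them. If $m$ is positive and finitely supported in $S\times K_{-j}$, we can add $\gamma_j(m)$ to a belief-closed tuple that contains the hierarchies in its support. The enlarged tuple is again belief-closed. So $(K,\tau)$ is a solution.

Suppose that its curb set has negative feedback. Iterating $N_{1/2}$ gives a hierarchy $y$ with $y=N_{1/2}(y)$. Take a belief-closed tuple that contains all the hierarchies $\alpha_j(a)$, and add $y$ and its successive images along the path. By (5.2), the result is belief-closed, so $y\in K_i$. Hence $y$ has an $e$-value $p$, and $p\in\{0,1\}$ since $\tau$ is pure. By (B.1), $p=1-p$, a contradiction. ∎

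**Proof of (v)$\Rightarrow$(iii).** We adapt the parity argument of Hellman (2014). If $\tau$ is a universally measurable equilibrium on $\mathcal T^{\mathrm c}$, then $(H,\tau)$ is a solution. Suppose that its curb set has negative feedback. Put $\Phi_0:=N_{1/2}\circ N_{1/3}$ and $\Phi_1:=N_{2/3}$. Fix $y^*\in H_i$ and define, for $z\in Z$,
$$y(z):=\lim_n\Phi_{z_0}\circ\dots\circ\Phi_{z_n}(y^*).$$
This map is continuous, and $y(z)=\Phi_{z_0}(y(z'))$, where $z':=(z_1,z_2,\dots)$. Hence $y(z)$ has an $e$-value $p(z)$. The function $p$ is measurable for the completed fair-coin measure $\mathbb P$ on $Z$.

Let $M:=\{0<p<1\}$. By (B.1), if $z\in M$, then $(z_0,p(z'))$ is $(0,1/3)$ or $(1,2/3)$. So $\mathbb P(M)\le\mathbb P(M)/2$, and $M$ is null. By (B.1) again, $p(z)=z_0\oplus p(z')$ almost surely, where $\oplus$ is addition modulo $2$. Iterating,
$$p(z)=z_0\oplus\dots\oplus z_n\oplus p(z_{n+1},z_{n+2},\dots)\quad\text{almost surely}.$$
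The coin $z_n$ is independent of all other coordinates, so $\mathbb E[p\mid z_0,\dots,z_{n-1}]=1/2$ for every $n$. By martingale convergence, $p=1/2$ almost surely. This contradicts $\mathbb P(M)=0$. ∎

## Appendix C: Proof of Proposition 2

Write $b_i(y)$ for the initial belief of $y\in H_i$. Let $y_i^p$ be the hierarchy of $i$ in the structure where each player has one type, with initial belief $p$ on $S$. Define bounded Borel functions on $H_i$ by
$$g_i^0(y):=\|\operatorname{marg}_Sb_i(y)-p\|,\qquad g_i^{n+1}(y):=\int\max_{j\ne i}g_j^n(y_j)\,db_i(y).$$

Up to relabeling of actions, there are countably many pairs consisting of a game with rational payoffs and an integer $k\ge1$. For each pair, let $\ell_i(\nu)$ be the mixed action with probabilities proportional to $\exp(k\,u_i(a,\nu))$. By Brouwer's theorem, there is a mixed profile $x$ with $x_i=\ell_i(p\otimes x_{-i})$ for all $i$. Define strategies on $\mathcal T^{\mathrm c}$ by
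$$\sigma_i^0(y):=x_i,\qquad\sigma_i^{n+1}(y):=\ell_i\big(\nu^{\sigma^n}(b_i(y))\big).$$

Let $L_i^0$ be the set of $y\in H_i$ such that $g_i^n(y)\to0$ and, for every such pair, $\sigma_i^n(y)$ converges. This set is Borel and contains $y_i^p$. Put
$$L_i^{n+1}:=\{y\in H_i:\beta_i^{\mathrm c}(y)(S\times L_{-i}^n|B)=1\text{ for all }B\in\mathcal B_i\}.$$
By dominated convergence, $L_i^1\subseteq L_i^0$. So the sets $L_i^n$ decrease. Their intersection $T_i^p$ is Borel and contains $y_i^p$. Moreover, $y\in T_i^p$ if and only if every conditional belief of $y$ is concentrated on $S\times T_{-i}^p$. Therefore $\beta_i^{\mathrm c}$ restricts to a homeomorphism from $T_i^p$ onto $\Delta^{\mathcal B_i}(S\times T_{-i}^p)$. This defines a complete structure $\mathcal T^p$ whose hierarchy maps are the inclusions.

(i) Let $\tilde g_i^n$ be the functions defined from $p'$. The triangle inequality and induction give $g_i^n+\tilde g_i^n\ge\|p-p'\|$ for all $n$. So the two sequences cannot both tend to zero at the same hierarchy.

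(ii) Fix a game with rational payoffs and an integer $k$. On $\mathcal T^p$, the limit $\sigma:=\lim_n\sigma^n$ is Borel, and it is invariant by Remark 2. By dominated convergence, $\sigma_i(y)=\ell_i(\nu^\sigma(b_i(y)))$ for all $y\in T_i^p$. Against $\nu$, the mixed action $\ell_i(\nu)$ loses at most $k^{-1}\log|A_i|$ relative to a best reply. Given an arbitrary game and $\varepsilon>0$, approximate its payoffs within $\varepsilon/3$ by rational ones, and take $k\geq3\max_i\log|A_i|/\varepsilon$. ∎
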